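# SLATER'S CONDITION FOR SEMIDEFINITE REPRESENTATIONS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facial reduction restores Slater's condition for a linear matrix inequality (LMI). However, it needs the minimal cone, which can be irrational and is not known to be computable in polynomial time. We show that this computation can be avoided if auxiliary variables are allowed.

Let $S\neq\emptyset$ be a projection of the feasible set of a rational LMI. If $S$ has nonempty interior, then a strictly feasible rational LMI with exactly the same projection can be found in polynomial time. If a ball inside $S$ is given, then a strictly feasible point can be found as well. If $S$ is compact and a ball around it is given, then $S$ can instead be represented with an explicit bound on all variables. If a ball meeting $S$ is given, then the closure of $S$ has a polynomial-time computable representation with a linear error bound on bounded sets, whose constant has polynomial bit size. Obtaining the explicit point and the explicit bound in one representation would put semidefinite feasibility in P.

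**Key words.** semidefinite programming, Slater's condition, facial reduction, extended dual, error bounds, computational complexity

**AMS subject classifications.** Primary, 90C22; Secondary, 90C46, 90C60, 14P10

## 1. Introduction.

### 1.1. Semidefinite representations.

Consider the semidefinite program (SDP) and its Lagrangian dual

$$\text{(P)}\quad p^*=\sup\{c^Tx: Ax\preceq b\},\qquad\qquad \text{(D)}\quad \inf\{\langle b,U\rangle: A^*U=c,\ U\succeq0\}.$$

Here $A$ maps $\mathbb R^m$ linearly into the space $\mathcal S_n$ of symmetric matrices, which carries the trace inner product.

A *pencil* is an affine map $Q$ into $\mathcal S_n$. Its feasible set is $F(Q)=\{z:Q(z)\succeq0\}$, and a *Slater point* is a point with $Q(z)\succ0$. The pencil $Q(y,x)$ *represents* the convex set

$$S=\{y\in\mathbb R^k: Q(y,x)\succeq0\text{ for some }x\}.$$

A list of LMIs is read as one block diagonal LMI. An equation is read as two inequalities, and $\|z\|\le r$ as the usual arrow-shaped LMI.

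A well-behaved set can have a badly behaved representation. Even when $S$ is an interval, $Q$ may have no Slater point, and its auxiliary variables may have to be doubly exponentially large. We ask whether these defects can be removed efficiently without changing $S$.

Polynomial time always refers to the deterministic Turing model. Balls are closed and Euclidean, and a *given* ball has its rational center and radius included in the input. Hypotheses on $S$ are promises, which the algorithms do not check.

### 1.2. Background.

**1.2.1. Regularization and exact duals.** Borwein and Wolkowicz [3] regularize (P) by passing to the *minimal cone*, the smallest face of the semidefinite cone that contains all feasible slacks. It follows that a represented set with nonempty interior has a strictly feasible representation with real coefficients [5, 15]. These coefficients can be irrational, and finding them involves solving SDPs exactly. This can be done with a sequence of calls to an exact solver for strictly feasible pairs [10], or through the limit of a path [19]. Cheaper methods [12] need not reach the minimal cone.

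Ramana [14] avoided the minimal cone with his extended Lagrange–Slater dual (ELSD), which is exact and has polynomial size. Ramana, Tunçel, and Wolkowicz [16] showed that (ELSD) encodes the dual of the minimal cone. They also made one block of a variant of (ELSD) positive definite [16, Proposition 5.1], and they raised the problem of treating (P) and (ELSD) by primal–dual interior-point methods. One obstacle is that (ELSD) itself generally has no Slater point.

Meiburg [11] recently showed that the semidefinite feasibility problem (SDFP) lies in the counting hierarchy and is polynomial-time equivalent to its strict version. That equivalence concerns the yes-or-no answer. We require the entire convex set to be preserved, including its boundary.

**1.2.2. Size of solutions and error bounds.** A feasible rational system of linear inequalities has a solution of polynomial bit size. It also satisfies Hoffman's linear error bound [7], with a constant of polynomial bit size. Both properties fail for LMIs. All solutions may be doubly exponentially large [13], and the best exponent in an error bound may be exponentially small in $n$ [21]. For this reason the polynomial bound for the ellipsoid method [6] assumes that a ball inside $F(Q)$ and a ball around $F(Q)$ are known. For the existence of well-scaled real representations of polytopes, see [4].

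### 1.3. Outline.

Our main results transfer such information, in polynomial time, from a nonempty set $S$ to a rational representation of $S$.

- If $S$ has nonempty interior, we obtain a representation with a Slater point. If a ball inside $S$ is given, we also obtain the point (Theorem 5.1).
- If $S$ is compact, we obtain a representation with a compact feasible set. If a ball around $S$ is given, we also obtain a bound on that set (Theorem 5.2).
- If a ball meeting $S$ is given, we obtain a representation of $\operatorname{cl}S$ with an explicit linear error bound on bounded sets (Theorem 5.3).

For a compact set with nonempty interior, this yields one rational system whose primal and Lagrangian dual are both strictly feasible for every real objective (Corollary 5.1). We do not obtain a polynomial-time algorithm for SDFP. Proposition 5.1 shows that combining the two explicit conclusions above would give one.

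In section 2 we embed the minimal cone in a weighted flag. We show that this flag is a nonsingular solution of a polynomial-size system of equations. The path used there is a variant of the one in [19, 20], and the rigidity argument is in the spirit of Kempf's optimal flags [8]. General deflation [9] would not suffice, since it doubles the number of unknowns at each step.

In section 3 we use (ELSD) to describe, without solving anything, a small strictly feasible neighborhood of this solution. The simulation of arithmetic by primal–dual pairs goes back to Tarasov and Vyalyi [22]. In section 4 we remove the remaining error with an exact Shor relaxation [18]. Section 5 contains the main theorems.

## 2. Geometry of the minimal cone.

### 2.1. A weighted flag.

Let $L\subset\mathcal S_n$ be a subspace. For $0\le t\le 1/2$, put

$$\mathcal F_t=\{X\in L+tI: X\succeq0,\ \operatorname{trace}X\le n\}.$$

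For $t>0$ this set contains $tI$, so the determinant has a unique maximizer $X(t)\succ0$ on it. The map $t\mapsto X(t)$ is semialgebraic.

Optimality gives $\langle X(t)^{-1},X\rangle\le n$, and hence $X\preceq nX(t)$, for all $X\in\mathcal F_t$. If $X\in\mathcal F_s$ with $s\le t$, then $X/2+(t-s/2)I\in\mathcal F_t$. Therefore

$$\tfrac tnI\preceq X(t)\preceq nI,\qquad X\preceq 2nX(t)\quad\text{for all }X\in\mathcal F_s,\ 0\le s\le t. \tag{2.1}$$

There is also a multiplier $\nu(t)\geq0$, which vanishes unless $\operatorname{trace}X(t)=n$, such that

$$X(t)^{-1}-\nu(t)I\in L^\perp. \tag{2.2}$$

Taking the inner product with $X(t)-tI\in L$ shows that $\nu(t)\le2$.

**LEMMA 2.1.** *There are an orthonormal basis of $\mathbb R^n$ and rational numbers $0\le w_1\le\dots\le w_n\le1/2$ such that, in this basis and with $D_t=\operatorname{Diag}(t^{w_1},\dots,t^{w_n})$,*

$$D_t^{-1}X(t)D_t^{-1}\to X_0\succ0\qquad(t\downarrow0).$$

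*Proof.* Let $\mathbb F$ be the real closed field of germs of semialgebraic functions at $0^+$, identified with the algebraic Puiseux series [1]. Let $\mathcal O$ be the local ring of bounded germs. Write $X(t)=CC^T$ over $\mathbb F$, and set

$$\Lambda=\{v\in\mathbb F^n: v^TX(t)v\in\mathcal O\}=C^{-T}\mathcal O^n.$$

By (2.1), $\mathcal O^n\subset\Lambda\subset t^{-1/2}\mathcal O^n$. Since $X(t)\preceq2nX(2t)$, the substitution $v(t)\mapsto v(2t)$ maps $\Lambda$ into itself.

Modulo $\mathcal O^n$, each $v\in\Lambda$ is a finite sum of terms $t^{-w}v_w$ with $v_w\in\mathbb R^n$ and $0<w\le 1/2$. These terms are eigenvectors of the substitution, with distinct eigenvalues $2^{-w}$. Hence each term lies in $\Lambda$.

Thus the free module $\Lambda$ is generated by finitely many vectors $t^{-w}v$ with $v\in\mathbb R^n$ and $0\le w\le1/2$. By Nakayama's lemma, $n$ of them form a basis. Call them $t^{-w_i}v_i$, with $w_1\le\dots\le w_n$. Applying Gram–Schmidt to $v_n,\dots,v_1$, in this order, preserves the basis property. In the resulting coordinates $\Lambda=D_t^{-1}\mathcal O^n$. So $C^TD_t^{-1}$ is invertible over $\mathcal O$ and has a nonsingular limit. □

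We work in this basis. Give position $(i,j)$ the weight $w_i+w_j$. For $0\ne H\in\mathcal S_n$, let $\operatorname{wt}(H)$ be the largest weight of a nonzero entry, and let $\operatorname{in}(H)$ be the part of $H$ of that weight. Put $\operatorname{wt}(0)=-\infty$.

The next lemma says that the flag cannot be moved to first order while keeping its position relative to $L$.

**LEMMA 2.2.** *Let $u$ be an $n\times n$ matrix. Suppose that for every nonzero $H\in L$ there is $H'\in L$ with*

$$\operatorname{wt}(uH+Hu^T+H')\le\operatorname{wt}(H).$$

*Then $u_{ij}=0$ whenever $w_i>w_j$.*

*Proof.* Let $L_0=\operatorname{span}\{\operatorname{in}(H):0\neq H\in L\}$. A basis of $L$ adapted to the filtration by weight shows that $D_t^{-1}LD_t^{-1}\to L_0$. Hence $D_tL^\perp D_t\to L_0^\perp$.

Let $E_0$ and $E_1$ be the coordinate projections onto the indices with $w_i=0$ and $w_i=1/2$, respectively. Let $\nu_0$ be a limit point of $\nu(t)$. From $X(t)-tI\in L$ and (2.2) we get

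$$X_0-E_1\in L_0,\qquad X_0^{-1}-\nu_0E_0\in L_0^\perp.$$

So $X_0$ is the unique solution of the strictly concave problem

$$\max\{\log\det X-\nu_0\langle E_0,X\rangle: X\in E_1+L_0,\ X\succ0\}. \tag{2.3}$$

Suppose that $\gamma=\max\{w_i-w_j:u_{ij}\ne0\}$ is positive. Let $\bar u\ne0$ be the part of $u$ with $w_i-w_j=\gamma$. The matrix $uH+Hu^T$ has weight at most $\operatorname{wt}(H)+\gamma$, and its part of that weight is

$$\bar u\operatorname{in}(H)+\operatorname{in}(H)\bar u^T.$$

By hypothesis, this part is either $0$ or $-\operatorname{in}(H')$, so it lies in $L_0$. Consequently, congruence by $g_s=\exp(s\bar u)$ preserves $L_0$.

Moreover, $\bar u$ is nilpotent, $\bar uE_1=0$, and $E_0\bar u=0$. Thus the congruence preserves both the feasible set and the objective of (2.3). By uniqueness, $g_sX_0g_s^T=X_0$ for all real $s$. The matrix polynomial $g_s$ is therefore bounded. This forces $\bar u=0$, a contradiction. □

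### 2.2. A nonsingular system.

Call a zero of a polynomial map *nonsingular* if the Jacobian there is injective.

Let $Q(x)=Q_0+\sum_{i=1}^mx_iQ_i$ be a feasible rational pencil, and suppose that $x_1$ takes a single value $\alpha$ on $F(Q)$. Define the homogenization

$$\hat Q(\xi)=\operatorname{Diag}\Big(\xi_0,\ \sum_{i=0}^m\xi_iQ_i\Big),\qquad \xi\in\mathbb R^{m+1}.$$

Let $n$ be its order, and apply section 2.1 to its range $L$. Let $e_0,\dots,e_m$ be the unit vectors of $\mathbb R^{m+1}$.

We use symmetric matrix unknowns $P_i$ and $\Pi_{pq}$, and scalar unknowns $\beta_{pq,ij}$ and $a$, where $1\le i,j,p,q\le n$. In the original coordinates, consider the equations

$$P_i^2=P_i,\qquad P_iP_j=0\ \ (i\ne j),\qquad \sum_iP_i=I,\qquad \beta_{pq,ij}^2=\beta_{pq,ij}, \tag{2.4}$$

$$\Pi_{pq}^2=\Pi_{pq},\qquad \sum_{i,j}\beta_{pq,ij}\,P_i\,\hat Q(\Pi_{pq}e_l)\,P_j=0\quad(0\le l\le m), \tag{2.5}$$

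$$(e_1-ae_0)^T\Pi_{11}=0. \tag{2.6}$$

They have rational coefficients and can be written down without knowing the flag.

**PROPOSITION 2.1.** *The following values form a nonsingular solution of (2.4)–(2.6):*

- *$P_i$ is the orthogonal projection onto the span of the basis vectors of weight $w_i$ if $i$ is the first index with that weight, and $P_i=0$ otherwise;*
- *$\beta_{pq,ij}=1$ if $w_i+w_j>w_p+w_q$, and $\beta_{pq,ij}=0$ otherwise;*
- *$\Pi_{pq}$ is the orthogonal projection onto $\{\xi:\operatorname{wt}(\hat Q(\xi))\le w_p+w_q\}$;*
- *$a=\alpha$.*

*Proof.* Equations (2.4) and (2.5) hold by definition. For (2.6), note that $\lim_{t\downarrow0}X(t)=E_0X_0E_0$ belongs to $L$. By (2.1), its range contains the range of every positive semidefinite matrix in $L$. In other words, $E_0$ determines the minimal cone.

Fix $\bar x\in F(Q)$. Since $\hat Q(1,\bar x)\neq0$, we have $w_1=0$. The range of $\Pi_{11}$ is then spanned by the vectors $\xi$ with $\hat Q(\xi)\succeq0$, as one sees by adding a large multiple of a preimage of $E_0X_0E_0$. Adding $(1,\bar x)$ to such a vector and normalizing shows that $\xi_1=\alpha\xi_0$. This proves (2.6). Also $e_0^T\Pi_{11}\neq0$.

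Now take an element of the kernel of the Jacobian, and mark its components by dots. Clearly $\dot\beta=0$. By (2.4), the matrix $\Theta=\sum_i\dot P_iP_i$ satisfies

$$\Theta^T=-\Theta,\qquad P_i\Theta P_i=0,\qquad \dot P_i=\Theta P_i-P_i\Theta.$$

Let $H=\hat Q(\xi)\ne0$, and choose $p,q$ with $w_p+w_q=\operatorname{wt}(H)$. The operator $T(Y)=\sum_{i,j}\beta_{pq,ij}P_iYP_j$ extracts the entries of weight greater than $\operatorname{wt}(H)$. Since $T(H)=0$ and $\Pi_{pq}\xi=\xi$, differentiating (2.5) gives

$$T\big(-\Theta H+H\Theta+\hat Q(\dot\Pi_{pq}\xi)\big)=0.$$

Lemma 2.2 applies with $u=-\Theta$. Since $\Theta$ is skew-symmetric and has zero diagonal blocks, we get $\Theta=0$. Hence all $\dot P_i$ vanish.

Equation (2.5) now gives $\Pi_{pq}\dot\Pi_{pq}=\dot\Pi_{pq}$. By symmetry,

$$\dot\Pi_{pq}=\Pi_{pq}\dot\Pi_{pq}+\dot\Pi_{pq}\Pi_{pq}=2\dot\Pi_{pq},$$

so $\dot\Pi_{pq}=0$. Finally, (2.6) gives $\dot a=0$. □

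These equations have degree at most four. Introduce a new unknown, with its defining equation, for each product of two unknowns, and list $a$ first. In polynomial time we obtain a rational quadratic map $G$ that has a nonsingular zero $z^*$ with $z_1^*=\alpha$.

## 3. Computing with the extended dual.

### 3.1. Tools.

We use (ELSD) in the following form. Its levels stabilize after at most $n$ steps; see [16, section 4.1].

**THEOREM 3.1** ([14, 16]). *Suppose that (P), with real data, is feasible. Then $p^*\le\gamma$ if and only if there are symmetric matrices $U,U_1,\dots,U_n$ and square matrices $W_0=0,W_1,\dots,W_n$ such that*

$$A^*(U+W_n)=c,\qquad\langle b,U+W_n\rangle\le\gamma,\qquad U\succeq0,$$

$$A^*(U_i+W_{i-1})=0,\quad\langle b,U_i+W_{i-1}\rangle=0,\quad\begin{bmatrix}I&W_i^T\\W_i&U_i\end{bmatrix}\succeq0\qquad(1\le i\le n).$$

In particular, a rational representation of $S\ne\emptyset$ yields in polynomial time one of the cone of valid inequalities

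$$V(S)=\{(c,\gamma):c^Ty\le\gamma\text{ for all }y\in S\}.$$

Applying this twice yields a representation of $\operatorname{cl}S=\{y:((y,-1),0)\in V(V(S))\}$.

Throughout, $\epsilon_N=2^{-2^N}$. Effective quantifier elimination and Cauchy's root bound give the following.

**THEOREM 3.2** ([17]; [1, Chapter 14]). *Fix bounds on the degree and on the number of quantifier blocks. Then there is a polynomial $\pi_0$ with the following property. If $\Sigma\subset\mathbb R$ is defined by such a first-order formula, with rational coefficients and binary length $s$, then each nonzero boundary point $r$ of $\Sigma$ satisfies $\epsilon_{\pi_0(s)}<|r|<1/\epsilon_{\pi_0(s)}$.*

In applying this theorem, we express semidefiniteness by a Gram factorization and $\epsilon_N$ by $N$ squarings. Every formula to which we apply it has an absolutely bounded number of blocks. The indices that it provides are computed from the length of the formula alone.

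We also use an elementary observation, which follows by taking a convex combination with a Slater point:

$$\begin{gathered}\textit{If a pencil representing }S\textit{ has a Slater point,}\\ \textit{then it has one over every point of }\operatorname{int}S.\end{gathered}\tag{3.1}$$

For $\alpha\in\mathbb R$, define the planar cone

$$K(\alpha)=\{(\tau,v):\tau\ge0,\ v\le\alpha\tau\}.$$

**LEMMA 3.1.** *For $N\geq1$, the cones $K(-\epsilon_N)$ and $K(\epsilon_N)$ are represented by homogeneous rational pencils of order $O(N)$. These pencils have explicit rational Slater points over $(1,-1)$ and $(1,-N)$, respectively.*

*Proof.* For $K(-\epsilon_N)$, write $s_0$ for $\tau/2$ and impose

$$\begin{bmatrix}\tau&s_{j-1}\\s_{j-1}&s_j\end{bmatrix}\succeq0\quad(1\le j\le N),\qquad v\le-s_N. \tag{3.2}$$

The Slater point has all $s_j=1/2$.

For $K(\epsilon_N)$, write $\mu_N$ for $\tau$ and impose

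$$\begin{bmatrix}\mu_j&\mu_{j-1}/2\\\mu_{j-1}/2&r_j\end{bmatrix}\succeq0\quad(1\le j\le N),\qquad v\le\frac{\mu_0}2-\sum_jr_j.$$

Evaluating block $j$ at the vector $(\epsilon_{j-1},-1)$ and summing gives $v\le\epsilon_N\tau$. The bound is attained with $\mu_{j-1}=2\epsilon_{j-1}\mu_j$ and $r_j=\epsilon_j\mu_j$. The Slater point has all $\mu_j=r_j=1$. □

### 3.2. Circuits.

A *circuit* produces numbers $a_1,a_2,\dots$, the first few of which may be real inputs. Every other $a_j$ is given by a *gate*. This is a pencil each of whose scalar coefficients is a rational number or a rational multiple of some $a_i$ with $i<j$. The pencil must be feasible, and its first variable must be constant on the feasible set. That constant is $a_j$.

The *size* of a circuit is the binary length of its description. Our algorithms write circuits down but never evaluate them.

**LEMMA 3.2.** *Circuits for the following tasks can be written down in polynomial time:*

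1. *the optimal value and the least-norm optimal solution of an SDP that attains its optimum;*
2. *arithmetic operations and square roots, where defined, and the indicator $[a>0]$;*
3. *the orthogonal projection onto the kernel or the range of a matrix;*
4. *a feasible point of maximum rank of a feasible pencil.*

*Proof.* For the optimal value, combine $Ax\preceq b$ and $\gamma=c^Tx$ with the system in Theorem 3.1. Next find the least value of $\|x\|$ on the optimal set. The minimizer is unique, so each of its coordinates is given by a gate.

Arithmetic needs only linear equations. Also

$$\sqrt a=\max\{u:u^2\le a\},\qquad [a>0]=\max\{u:0\le u\le1,\ u=av,\ v\ge0\}.$$

Part 3 follows from least-norm solutions of linear equations.

For part 4, maximize $\operatorname{trace}W$ subject to $0\preceq W\preceq I$ and $W\preceq\hat Q(\xi)$. By scaling $\xi$, the optimum is attained and equals the maximum rank of a positive semidefinite $\hat Q(\xi)$. Every optimal $\xi$ achieves this rank. It therefore has $\xi_0>0$, and we divide by $\xi_0$. □

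**LEMMA 3.3.** *Given a circuit without inputs that produces a vector $a$, one can find in polynomial time a rational pencil representing $\{a\}$.*

*Proof.* Let $x_1$ be the first variable of gate $j$. Minimize $s$ subject to that gate and $s\ge x_1^2$. As in Lemma 3.2, Theorem 3.1 turns this problem into a feasible system that forces $(x_1,s)=(a_j,a_j^2)$. Its size is polynomial in that of the gate, and its coefficients involve only numbers $a_i$ with $i<j$.

Join these systems in order. By induction, variables forced to equal $a_i$ and $a_i^2$ are already present for $i<j$. Use the former in all constant terms. Replace each product of $a_i$ with a variable $u$ by a new variable $v$, and impose

$$\begin{bmatrix}1&a_i&u\\a_i&a_i^2&v\\u&v&r\end{bmatrix}\succeq0$$

with a further new variable $r$. The vector $(-a_i,1,0)$ must lie in the kernel, so $v=a_iu$. Conversely, $v=a_iu$ and $r=u^2$ are always feasible. (This is the range inclusion behind [16, Lemma 2.1].) No earlier system is copied, so the total size is polynomial. □

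### 3.3. Approximating the nonsingular solution.

**LEMMA 3.4.** *For the zero $z^*$ of section 2.2, one can find in polynomial time a circuit $f$, defined for all inputs $0<\sigma,t\le1/2$, such that*

$$z^*=\lim_{\sigma\downarrow0}\ \lim_{t\downarrow0}f(\sigma,t). \tag{3.3}$$

*Proof.* Determinant maximization is an SDP of polynomial size [2, section 4.2], so a circuit produces $X(t)$. Next solve

$$\max\{\langle X(t),R\rangle:0\preceq R\preceq I,\ \operatorname{trace}R=i\},\qquad 0\le i\le n.$$

The optimal values give the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $X(t)$. Split the eigenvalues into clusters at the indices with $\lambda_{i+1}<\sigma\lambda_i$. Differences of the corresponding optimal solutions give the spectral projections of the clusters.

Let $P_i$ be the projection of the cluster starting at $i$, or zero if there is none. The case distinctions are made by multiplying with indicators. Put

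$$\beta_{pq,ij}=[\sigma\lambda_p\lambda_q-\lambda_i\lambda_j>0].$$

Let $M_{pq}$ be the matrix of the map $\xi\mapsto\sum_{i,j}\beta_{pq,ij}P_i\hat Q(\xi)P_j$, and put

$$\Pi_{pq}=(I+\sigma^{-1}M_{pq}^TM_{pq})^{-1},\qquad a=\frac{e_1^T\Pi_{11}e_0}{e_0^T\Pi_{11}e_0}.$$

The circuit outputs these quantities and their pairwise products.

By Lemma 2.1, $X(t)$ lies between two positive multiples of $D_t^2$. Hence $\lambda_i$ has exact order $t^{2w_i}$. Evaluating the forms $X(t)$ and $X(t)^{-1}$ at a unit eigenvector for $\lambda_i$ shows that its $j$th coordinate is $O(t^{|w_i-w_j|})$.

Thus, for each sufficiently small fixed $\sigma$, the $\beta_{pq,ij}$ and the $P_i$ converge as $t\downarrow0$ to their values in Proposition 2.1. Letting $\sigma\downarrow0$ then turns $\Pi_{pq}$ into the required projection onto a kernel. Finally, (2.6) gives $a\to\alpha$. □

**LEMMA 3.5.** *Let $f$ be any circuit, defined for $0<\sigma,t\le1/2$, for which the limit (3.3) exists. In time polynomial in its size and in $N$, one can find a rational pencil that has a Slater point and represents a subset of $\{y:\|y-z^*\|\le\epsilon_N\}$.*

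*Proof.* The graph of $f$ has an existential definition of polynomial length. So $z^*$ has a definition of polynomial length with a bounded number of quantifier blocks.

Consider the set of $\sigma$ such that $\|f(\sigma,t)-z^*\|<\epsilon_{N+1}$ for all small $t$. It contains an interval $(0,\sigma_0)$. By Theorem 3.2 it contains $\epsilon_{N_1}$, with $N_1$ polynomially bounded. The same argument in the variable $t$ gives $N_2$ such that

$$\hat z=f(\epsilon_{N_1},\epsilon_{N_2})$$

is within $\epsilon_{N+1}$ of $z^*$. By Lemma 3.3, we can find a rational pencil $B(y,x)$ representing $\{\hat z\}$.

Theorem 3.2 gives $N_3$ such that $F(B)$ has a point of norm less than $1/\epsilon_{N_3}$. By compactness, for all small $\rho>0$ the conditions

$$B(y,x)+\rho I\succeq0,\qquad\|(y,x)\|\le1/\epsilon_{N_3}$$

imply $\|y-\hat z\|\le\epsilon_{N+1}$. Theorem 3.2 gives $N_4$ such that this holds for all $\rho\le\epsilon_{N_4}$. The required system is

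$$B(y,x)+\rho I\succeq0,\quad\|(y,x)\|\le r,\quad(1,\rho)\in K(\epsilon_{N_4}),\quad(r,-1)\in K(-\epsilon_{N_3}).$$

It has a Slater point by Lemma 3.1 and (3.1). □

## 4. Restoring the Lagrange multipliers.

### 4.1. Certified values.

We say that a rational program (P) *certifies* $\beta$ if (P) and (D) have feasible solutions $x^*$ and $U$ with $c^Tx^*=\langle b,U\rangle=\beta$. Equivalently, the value $\beta$ is attained in (P), and

$$\beta-c^Tx=\langle U,b-Ax\rangle\quad\text{for all }x$$

for some $U\succeq0$.

A direct sum of programs certifies the sum of their values. Moreover, (D), written as the maximization of $-\langle b,U\rangle$, certifies $-\beta$. Indeed, for every symmetric $U$,

$$\langle b,U\rangle-\beta=\langle b-Ax^*,U\rangle+(x^*)^T(A^*U-c).$$

Lemma 3.3 determines a number exactly, but in general it provides no multiplier. We now use nonsingularity to obtain one.

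**PROPOSITION 4.1.** *Given a circuit without inputs that produces $\alpha$, one can find in polynomial time a polynomially bounded integer $J\geq1$ and a rational program that certifies $\epsilon_J\alpha$.*

*Proof.* Apply Lemma 3.3, section 2.2, and Lemma 3.4. We obtain a quadratic map $G$ with a nonsingular zero $z^*$ of the form (3.3), where $z_1^*=\alpha$.

**Step 1: Making the output small.** For an index $N$ to be chosen, adjoin unknowns $\eta_1,\dots,\eta_N,\zeta$ and the equations

$$\eta_1=\tfrac14,\qquad\eta_{j+1}=\eta_j^2,\qquad\zeta=\eta_Nz_1.$$

We keep the names $G$ and $z^*$ for the enlarged system and its zero. This zero is still of the form (3.3).

Since $2\eta_j\le1/2$, the Jacobian of the squaring chain has norm at most $2$, and so does its inverse. The second derivative of the chain also has norm at most $2$. Hence Theorem 3.2, applied to the original system, gives $C=1/\epsilon_{N_0}$ such that

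$$|\alpha|,\quad\|G'(z^*)\|,\quad\|G''\|,\quad1/\sigma_{\min}(G'(z^*))\ \le\ C.$$

Here $N_0$ is polynomially bounded and *independent of $N$*. The quadratic form $\varphi(z)=\eta_N\zeta$ satisfies

$$\varphi(z^*)=\beta:=\epsilon_{N+1}\alpha,\qquad\|\nabla\varphi(z^*)\|\le2C\epsilon_N.$$

**Step 2: Correcting an approximate zero.** By Lemma 3.5, there is a rational pencil $B(x)$ with a Slater point such that the leading coordinates $y$ of each feasible $x$ satisfy $\|y-z^*\|\le\epsilon_N$. For $\omega=(x,h,g)$ and $\theta\in\{0,1\}$, define the rational quadratic maps

$$\Phi(\omega)=\big(g-G(y+h),\ G'(y)^Tg\big),\qquad f_\theta(\omega)=2\|\omega\|^2+\theta\varphi(y+h).$$

Note that $f_\theta(\omega)\ge\|\omega\|^2$. For every $x$, the point $\omega(x)=(x,z^*-y,0)$ satisfies

$$\Phi(\omega(x))=0,\qquad f_\theta(\omega(x))=\psi(x)+\theta\beta, \tag{4.1}$$

where $\psi(x)=2\|x\|^2+2\|z^*-y\|^2$.

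Let $\bar x$ minimize $\psi$ on $F(B)$, and put $\bar\omega=\omega(\bar x)$. Since $B$ has a Slater point, there is $U\succeq0$ with

$$\nabla\psi(\bar x)^T(x-\bar x)=\langle U,B(x)\rangle\quad\text{for all }x. \tag{4.2}$$

The Jacobian of $\Phi$ with respect to $(h,g)$ at $\bar\omega$ is the square matrix

$$M=\begin{bmatrix}-G'(z^*)&I\\0&G'(\bar y)^T\end{bmatrix}.$$

The matrix $G'(\bar y)^TG'(z^*)$ is within $C^2\epsilon_N$ of $G'(z^*)^TG'(z^*)\succeq C^{-2}I$. So, once $\epsilon_N\le C^{-4}/2$, the matrix $M$ is invertible and $\|M^{-1}\|\le C^{O(1)}$. All implied constants here are absolute. Therefore

$$\lambda=-M^{-T}\nabla_{h,g}f_\theta(\bar\omega)$$

has norm at most $C^{O(1)}\epsilon_N$. Also $\|\Phi''\|=O(C)$. Choose $N=N_0+O(1)$ so large that $\|\lambda\|\,\|\Phi''\|\le1$.

The Lagrangian $f_\theta+\lambda^T\Phi$ is now a convex quadratic. Its gradient with respect to $(h,g)$ vanishes at $\bar\omega$. Differentiating (4.1) shows that its gradient with respect to $x$ is $\nabla\psi(\bar x)$. Together with (4.2), this gives the polynomial identity

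$$f_\theta(\omega)-\psi(\bar x)-\theta\beta=-\lambda^T\Phi(\omega)+\langle U,B(x)\rangle+(\omega-\bar\omega)^TH(\omega-\bar\omega) \tag{4.3}$$

for some $H\succeq0$.

**Step 3: Linearizing.** In $f_\theta$ and $\Phi$, replace each product $\omega_i\omega_j$ by a variable $\Omega_{ij}$. Maximize the linearization of $-f_\theta$ subject to the linearization of $\Phi=0$ and

$$B(x)\succeq0,\qquad\begin{bmatrix}1&\omega^T\\\omega&\Omega\end{bmatrix}\succeq0.$$

This is a rational SDP, and writing it down requires no knowledge of $z^*$ or $\bar x$. The point $(\bar\omega,\bar\omega\bar\omega^T)$ attains the value $-\psi(\bar x)-\theta\beta$. The linearization of (4.3) supplies multipliers for this value.

Thus both $-\psi(\bar x)$ and $-\psi(\bar x)-\beta$ are certified. Hence so is their difference $\beta$. Take $J=N+1$. □

### 4.2. Eliminating irrational coefficients.

**LEMMA 4.1.** *Given a circuit without inputs that produces $\alpha\in[-1,1]$, one can find in polynomial time a homogeneous rational pencil representing $K(\alpha)$, together with a rational Slater point at which $\tau=1$.*

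*Proof.* The substitution $v\mapsto v+\tau$ reduces the claim to the one for $K(\alpha')$, where $\alpha'=\alpha+1\ge0$. By Proposition 4.1, let (P) certify $\epsilon_J\alpha'$, with optimal pair $x^*,U$. By Theorem 3.2 we may choose $U$ and a polynomially bounded $N$ so that $\epsilon_N(1+\operatorname{trace}U)\le1$.

Using Lemma 3.1, impose

$$\rho_1b-Ax+\sigma I\succeq0,\qquad\sigma\ge0,\qquad(c^Tx+\sigma,\ v+\sigma)\in K(\epsilon_N),$$

$$(\rho_1,-\rho_2)\in K(-\epsilon_J),\qquad(\rho_2,-\tau)\in K(-\epsilon_N).$$

The last two conditions give $0\le\epsilon_N\epsilon_J\rho_1\le\tau$. Taking the inner product of the first condition with $U$ then gives

$$v+\sigma\le\epsilon_N(c^Tx+\sigma)\le\epsilon_N\epsilon_J\rho_1\alpha'+\epsilon_N(1+\operatorname{trace}U)\sigma\le\alpha'\tau+\sigma.$$

Hence $(\tau,v)\in K(\alpha')$. Conversely, for $(\tau,v)\in K(\alpha')$ take

$$\rho_2=\tau/\epsilon_N,\qquad\rho_1=\rho_2/\epsilon_J,\qquad x=\rho_1x^*,\qquad\sigma=0.$$

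A Slater point is obtained from

$$\tau=\rho_1=\rho_2=1,\qquad x=0,\qquad\sigma=1+\sum_{i,j}|b_{ij}|,\qquad v=-(N+1)\sigma,$$

together with the Slater points of Lemma 3.1, the one for $K(\epsilon_N)$ being multiplied by $\sigma$. □

**LEMMA 4.2.** *Let $B(z)=R(z)+\sum_j\ell_j(z)B_j$, where $R$ is a rational pencil and the $\ell_j$ are rational affine functions. Suppose that the symmetric matrices $B_j$ have entries in $[-1,1]$ and are produced by a given circuit without inputs. Then one can find in polynomial time a rational pencil representing $F(B)$, with the following properties.*

1. *It has a Slater point if $B$ has one.*
2. *If $R(0)=I$ and all $\ell_j(0)=0$, then a rational Slater point over $0$ is found with it.*
3. *Each bounded subset of $F(B)$ is the projection of a bounded set of feasible points.*

*Proof.* Expand each $B_j$ entry by entry in the matrices $e_pe_p^T$ and $(e_p+e_q)(e_p+e_q)^T$. After renumbering, with repetitions allowed, we may assume that $B_j=\alpha_jM_j$, where $|\alpha_j|\le1$ and $M_j\succeq0$ is rational. Using Lemma 4.1, impose

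$$(\tau_j+\ell_j(z),\,v_j^+)\in K(\alpha_j),\qquad(\tau_j,\,v_j^-)\in K(-\alpha_j),$$

$$R(z)+\sum_j(v_j^++v_j^-)M_j\succeq0.$$

The cone constraints allow exactly the sums $v_j^++v_j^-\le\alpha_j\ell_j(z)$. Since $M_j\succeq0$, the system represents $F(B)$.

For part 1, start from a Slater point $z$ of $B$. Take $\tau_j>|\ell_j(z)|$, take $v_j^\pm$ slightly below their upper bounds, and use (3.1).

For part 2, take $z=0$ and multiply the Slater points from Lemma 4.1 by a common rational $\delta>0$. The last block equals $I+\delta Y$ for a known rational matrix $Y$. So a $\delta$ of polynomial bit size makes it positive definite.

For part 3, take $\tau_j=|\ell_j(z)|$ and use multiples of fixed feasible points over $(1,\pm\alpha_j)$. □

## 5. Regular representations.

In this section the input is a rational pencil $Q$ that represents a nonempty set $S\subset\mathbb R^k$, with $k\geq 1$.

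### 5.1. Slater points and bounds.

**THEOREM 5.1.**

1. *If $S$ has nonempty interior, then one can find in polynomial time a rational pencil that represents $S$ and has a Slater point.*
2. *If a ball of positive radius contained in $S$ is given, then one can find in polynomial time such a pencil together with a rational Slater point over the center of the ball.*

*Proof.* We carry out facial reduction inside a circuit, using Lemma 3.2, and then apply Lemma 4.2. Let $Q_{\rm lin}$ be the linear part of $Q$, and let $\pi$ be the projection onto the $y$-coordinates.

*Part 1.* Let $p$ be a feasible point of maximum rank, and let $P$ be the orthogonal projection onto the range of $Q(p)$. Put

$$\mathcal V=\{d:Q_{\rm lin}(d)(I-P)=0\}.$$

Then $F(Q)\subset p+\mathcal V$. Since $S$ has nonempty interior, $\pi(\mathcal V)=\mathbb R^k$. Choose $d_i\in\mathcal V$ with $\pi d_i=e_i$, and let $\Gamma$ be the orthogonal projection onto $\mathcal V\cap\ker\pi$. The pencil

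$$B(y,x)=Q\Big(p+\sum_{i=1}^k(y_i-p_i)d_i+\Gamma x\Big)+I-P \tag{5.1}$$

represents $S$, and $(\pi p,0)$ is a Slater point. Its coefficients are produced by a circuit of polynomial size. Divide $B$ by one plus the sum of the squares of these coefficients, and apply Lemma 4.2, part 1.

*Part 2.* After a rational affine change of $y$, the given ball is the unit ball. Let $p_i^\pm$ be feasible points over $\pm e_i$. Let $q$ have maximum rank among the feasible points over $0$. Since $0\in\operatorname{int}S$, the point $q$ has maximum rank in all of $F(Q)$. In (5.1), take

$$p=\frac q2+\frac1{4k}\sum_i(p_i^++p_i^-),\qquad d_i=\frac{p_i^+-p_i^-}2.$$

Then $\pi p=0$, and

$$\pm Q_{\rm lin}(d_i)\preceq\tfrac12\big(Q(p_i^+)+Q(p_i^-)\big)\preceq2kQ(p).$$

Let $Q(p)+I-P=CC^T$ be the Cholesky factorization. For $\rho>0$,

$$C^{-1}B(y,\rho x)C^{-T}=I+\sum_i(2ky_i)B_i+\sum_jx_jB_j',$$

where each $B_i$ has spectral norm at most $1$. A circuit can choose $\rho$ so that the same holds for each $B_j'$. Now apply Lemma 4.2, part 2. □

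**THEOREM 5.2.** *Suppose that $S$ is compact.*

1. *One can find in polynomial time a rational pencil that represents $S$ and has a compact feasible set.*
2. *If a rational $R$ with $\|y\|\le R$ on $S$ is given, then one can find in polynomial time such a pencil together with a rational bound on the norm of all its feasible points.*
3. *If $S$ has nonempty interior, then the pencils in both parts of Theorem 5.1 can be required to have compact feasible sets.*

*Proof.* The point $(0,1)$ is interior to $V(S)$. In part 2, the ball of radius $1/(R+1)$ around it lies in $V(S)$. By Theorems 3.1 and 5.1 and by (3.1), we can find a rational pencil $B(c,\gamma,z)$ representing $V(S)$ with

$$B_0=B(0,1,z_0)\succ0$$

for some $z_0$. In part 2, the matrix $B_0$ is known and rational.

A point $y$ lies in $S$ if and only if the infimum of $\gamma-c^Ty$ over $V(S)$ is $0$. By Slater's condition, this holds if and only if there is $U\succeq0$ with

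$$\gamma-c^Ty=\langle U,B(c,\gamma,z)\rangle\quad\text{for all }c,\gamma,z.$$

Comparing coefficients gives rational linear equations in $(y,U)$, and hence a representation of $S$. Evaluating at $(0,1,z_0)$ gives $\langle U,B_0\rangle=1$. Thus $\operatorname{trace}U\le\operatorname{trace}B_0^{-1}$. This proves parts 1 and 2.

For part 3, apply part 1 first and Theorem 5.1 second. Let $z$ be the vector of all variables of the resulting pencil. By (5.1) and Lemma 4.2, part 3, a bounded set of feasible $z$ projects onto $S$. Theorem 3.2 gives a polynomially bounded $N$ such that the feasible points with $\|z\|<1/\epsilon_N$ project onto $S$. Add the constraints

$$\|z\|\le r_0r,\qquad(r,-1)\in K(-\epsilon_N),$$

where $r$ is a new variable and $r_0\ge1$ is rational. The represented set is still $S$.

The feasible set is now compact. Indeed, $0\le r\le1/\epsilon_N$, and the variables of (3.2) satisfy $0\le s_N\le1$ and $s_{j-1}^2\le rs_j$. A Slater point remains by (3.1), since Slater points are dense in the old feasible set. If an old Slater point $z_0$ is known, take $r_0>\|z_0\|$ and $r=1$ to obtain an explicit new one. □

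### 5.2. Error bounds and duality.

The next result needs neither interior points nor boundedness. In particular, it applies to the feasible set of (P), whatever its singularity degree.

**THEOREM 5.3.** *Suppose that a rational $R$ is given such that $\|y\|\le R$ for some $y\in S$. Then one can find in polynomial time a rational pencil $B$ representing $\operatorname{cl}S$ and a rational number $\kappa$ such that, for all $y,x$ and all $\rho\ge0$,*

$$B(y,x)+\rho I\succeq0\quad\Longrightarrow\quad\operatorname{dist}(y,S)\le\kappa\rho\,(1+\|y\|).$$

*Proof.* From a representation of $\operatorname{cl}S$ we obtain one of

$$\{(y,d):\operatorname{dist}(y,S)\le d\}.$$

This set contains the unit ball around $(0,R+2)$. Theorem 5.1 gives a representation $E(y,d,x)$ of it, a rational $x_0$, and a rational $\lambda>0$ with $E(0,R+2,x_0)\succeq\lambda I$. Put $B(y,x)=E(y,0,x)$. This pencil represents $\operatorname{cl}S$.

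Suppose that $B(y,x)+\rho I\succeq0$, and put $\theta=\rho/\lambda$. Then

$$\frac{(y,0,x)+\theta\,(0,R+2,x_0)}{1+\theta}\in F(E).$$

So $y/(1+\theta)$ is within $\theta(R+2)$ of $S$. Therefore $\operatorname{dist}(y,S)\le\theta(R+2+\|y\|)$, and we may take $\kappa=(R+2)/\lambda$. □

**COROLLARY 5.1.**

1. *If $S$ is compact and has nonempty interior, then one can find in polynomial time a rational pencil $B$ representing $S$ with the following property. For every real $c$, the program $\max\{c^Ty:B(y,x)\succeq0\}$ and its Lagrangian dual are both strictly feasible.*
2. *Suppose that $A$ and $b$ are rational and that the feasible set of (P) is nonempty and contains no line. Then one can find in polynomial time a rational pencil $B$ such that*
$$p^*=\min\{\gamma:B(c,\gamma,z)\succeq0\}$$
*for every real $c$ with $p^*<\infty$. This exact dual is strictly feasible whenever $c$ is interior to the set of such objectives.*

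*Proof.* For part 1, use Theorem 5.2, part 3. By compactness, no $d\neq0$ satisfies $B_{\rm lin}(d)\succeq0$. Hence $B_{\rm lin}^*$ is onto and has a positive definite matrix in its kernel. This gives dual strict feasibility for every $c$.

For part 2, the cone of valid inequalities of the feasible set has nonempty interior. Apply Theorem 5.1 to it, and use (3.1) at the point $(c,p^*+1)$. □

### 5.3. Limits of the results.

**PROPOSITION 5.1.**

1. *The interior assumption in Theorem 5.1 cannot be omitted.*
2. *For real data, no construction whose output coefficients depend continuously on the input coefficients can achieve the conclusion of Theorem 5.1, part 1.*
3. *Suppose that a polynomial-time algorithm, given balls inside and around $S$, returned one rational representation of $S$ with both a rational Slater point and a rational bound on its feasible set. Then SDFP would be in P.*

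*Proof.* The set $\{\sqrt2\}$ is defined by

$$\begin{bmatrix}1&y\\y&2\end{bmatrix}\succeq0,\qquad\begin{bmatrix}y&2\\2&2y\end{bmatrix}\succeq0.$$

A pencil with a Slater point has an open set of them, so it cannot represent this set. This proves part 1.

For part 2, consider the system

$$-1\le y\le1+\tau,\qquad0\le\tau\le1,\qquad a\tau=0.$$

It represents $[-1,2]$ when the parameter $a$ is zero, and $[-1,1]$ otherwise. By (3.1), the output for $a=0$ would have a Slater point over $y=3/2$. That point would remain feasible for small $a\ne0$, a contradiction.

For part 3, replace $a\tau=0$ by $Ax\preceq\tau b$. The represented set is $[-1,2]$ if (P) is feasible, and $[-1,1]$ otherwise. A rational Slater point provides a ball of polynomial bit size inside the new feasible set. Given also the outer bound, the ellipsoid method [6] approximates $\max y$ to within $1/4$ in polynomial time. □

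## 6. Conclusion.

The extended dual shows that the minimal cone can be *described* in polynomial time. We have shown that, for rational data and a represented set with nonempty interior, such a description can be converted into a strictly feasible one without losing any point of the set. The two balls required by the ellipsoid method can each be transferred from the set to a representation. By Proposition 5.1, transferring both at once is at least as hard as SDFP.

The constructions are theoretical. Their sizes are polynomials of high degree, and the auxiliary variables in Theorems 5.1 and 5.3 may have to be doubly exponentially large. Whether SDFP is in P, or even in NP, remains open. It would also be of interest to determine how much larger a strictly feasible rational representation must be than the real one produced by facial reduction.
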